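\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{prope}{Property}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}

\title{SlateTilt: Tight Bounds on Safe Policy Improvement\\ from Item Values in Slate-MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender that shows $N$ out of $K$ items can evaluate its policy with only $K$ marginal item values per state. These values change when the policy changes, and we ask how much improvement they can guarantee. The answer depends on the \emph{depth} $d$ of the user, who may look for any number of items in the slate but finds at most $d$ of them before deciding. Random-utility users have depth $1$, and every user has depth at most $N$. Let $G$ be the normalised total advantage of the items that look better than average. For strongly Rayleigh policies, which include softmax and determinantal ones, and for $1/N\le G\le 1/96$, the worst-case gain that can be guaranteed is, up to absolute constants,
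\[
\frac{G^2}{d}+G\sqrt{\frac{\log(2N/d)}{N\log(2N)}}.
\]
The standard smoothness argument gives only $G^2/N$. A simple reweighting of items, \texttt{SlateTilt}, attains the first term. It yields a monotone policy iteration whose rate of convergence to stationarity depends on neither $K$ nor $N$. The proofs rest on an inequality for decision trees under complex item weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sequential recommender chooses at every step a slate of $N$ items from a catalog of size $K$. There are too many slates to keep a value for each, so one would like to keep values for items. SlateQ \citep{slateq} does this with the help of a known choice model. The SlateFree decomposition of \citet{slatefree} needs no such model. It assigns to item $j$ the mean cost, transition law and value of the slates containing $j$, and these marginals satisfy closed Bellman equations for every Markovian user.

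This settles policy evaluation. Policy improvement is more delicate, because the marginals of an item are averages over the companions that the current policy gives it. SlateFree recommends the $N$ items with the best values, which may replace all these companions at once. \citet{slatefree} points to the dependence on the policy as the obstacle to a convergence proof, but observes experimentally that learning is hardly affected by $N$. We ask a question about the marginals themselves: \emph{how large an improvement can be guaranteed simultaneously for all users who produce the same item marginals?}

\textbf{Our contribution.} We describe a user by a random decision tree with questions of the form ``is item $j$ in the slate?'', and count only the positive answers. We call their maximal number $d$ the depth. All random-utility users have depth $1$, and the three test users of \citet{slatefree} have depth at most $2$. Let $G$ be the total item advantage of Definition~\ref{def:gain}, and put
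\begin{equation}
\label{eq:kappa}
\kappa=\frac{\log(2N)}{\log(2N/d)}\in[1,\log_2(2N)].
\end{equation}
We prove the following.\\
(i) With no restriction on the user or the costs, the best guarantee comes from pinning or banning a single item per state (Theorem~\ref{th:pin}).\\
(ii) For bounded costs and a strongly Rayleigh policy, item values predict the effect of reweighting all items at once, with an error independent of $K$ and $N$. This guarantees a gain of $G^2/(4d)$ (Theorem~\ref{th:trust} and Corollary~\ref{cor:pi}).\\
(iii) For $G\ge1/N$, a second policy guarantees a gain of order $G/\sqrt{\kappa N}$ (Theorem~\ref{th:deep}).\\
(iv) For every $2\le d\le N$, the better of these two guarantees is optimal up to a constant factor. This holds already for the marginals of the simplest test user of \citet{slatefree} (Theorem~\ref{th:lower}).

For that test user, and constant $G$, the gain that can be guaranteed is worth the replacement of $\Theta(N/d+\sqrt{N/\kappa})$ bad items by good ones. This is a constant fraction of the slate when the depth is bounded, and $\Theta(\sqrt{N/\log N})$ items when it is unrestricted.

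Section~\ref{sec:data} gives the definitions and proves (i). Section~\ref{sec:improve} proves (ii) and (iii), and Section~\ref{sec:worst} proves (iv). The auxiliary Properties are proved in the Appendix.

\textbf{Related literature.} Slate-MDPs go back to \citet{sunehag}. Our criterion, improvement over a baseline in all models consistent with the data, is that of \citet{petrik}. The bounds of \citet{kakade} and \citet{trpo} take as input the expected advantage of the new policy, which item marginals do not determine. The marginals do determine the policy gradient \citep{sutton} for additive item scores. The closest earlier guarantees are therefore those for safe gradient steps \citep{papini}. They control curvature through the variance of the score function, which here can be of order $N$, and so give a gain of order $G^2/N$. Off-policy evaluation of slates avoids large importance weights by assuming additive rewards \citep{swaminathan} or by learning an abstraction \citep{kiyohara}. We assume no additivity. \citet{brs} show that even coverage functions cannot be approximately maximised from samples; our benchmark is the current policy instead of the optimum.

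Our tools come from the theory of stable polynomials \citep{cosw,bbl}. Zero-free sectors were used to bound influences by \citet{aasv}. Counting only one kind of answer in a decision tree is a known complexity measure, see \citet{loff}. The first-derivative bound of order $\sqrt d$ that follows from Lemma~\ref{lem:sector} is an analogue of the inequality of \citet{os} for ordinary depth and product measures. We have not found Lemma~\ref{lem:sector} itself in the literature.

\section{Item data of slate-MDPs}
\label{sec:data}

The state space $\mathcal S$ is finite, the catalog $\mathcal K$ has $K$ items, and the actions are the subsets $\omega\subset\mathcal K$ of size $N$, where $1\le N<K$. A \emph{user} is specified by costs $c(s,\omega)$ and transitions $\Pp[s'|s,\omega]$. Costs lie in $[0,1]$, except in Theorem~\ref{th:pin}. They are discounted by $\lambda\in(0,1)$ and minimised. A policy $\pi$ has slate distributions $\pi_s$ and value functions $V_\pi(s)$ and $Q_\pi(s,\omega)$. Our positive results are proved state by state, so they also apply when the catalog depends on the state. We write $\osc(u)=\max u-\min u$.

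\subsection{Item data, gain, and depth}

\begin{defi}
\label{def:data}
The \emph{item data} of a user under $\pi$ are the frequencies $r_{s,j}=\pi_s(j\in\omega)$ and, for $r_{s,j}>0$, the marginals
\[
c^\pi(s,j)=\E_{\pi_s}[c(s,\omega)\mid j\in\omega],\qquad
\Pp^\pi[s'|s,j]=\E_{\pi_s}\big[\Pp[s'|s,\omega]\mid j\in\omega\big].
\]
The \emph{item values} are $Q_\pi(s,j)=\E_{\pi_s}[Q_\pi(s,\omega)\mid j\in\omega]$.
\end{defi}

Conditioning the Bellman equation on $j\in\omega$ gives the decomposition of \citet[Theorem~1]{slatefree}:
\begin{equation}
\label{eq:bellman}
Q_\pi(s,j)=c^\pi(s,j)+\lambda\sum_{s'}\Pp^\pi[s'|s,j]V_\pi(s'),\qquad
V_\pi(s)=\frac1N\sum_j r_{s,j}Q_\pi(s,j).
\end{equation}
This system is a $\lambda$-contraction. Users with the same item data thus share the item values and $V_\pi$. They also share the scale
\[
B=1+\lambda\osc(V_\pi)\in[1,1/(1-\lambda)].
\]

\begin{defi}
\label{def:gain}
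The \emph{advantage} of item $j$ and the \emph{total advantage} at state $s$ are
\[
\delta_{s,j}=\frac{r_{s,j}\,(V_\pi(s)-Q_\pi(s,j))}{B},\qquad
G_s=\sum_{j\in J_s}\delta_{s,j},\qquad J_s=\{j:\delta_{s,j}>0\},
\]
with $\delta_{s,j}=0$ if $r_{s,j}=0$. The \emph{gain} of a policy $\pi'$ at $s$ is
\[
\Gamma_s(\pi')=\frac1B\Big(V_\pi(s)-\sum_\omega\pi'_s(\omega)Q_\pi(s,\omega)\Big)\in[-1,1].
\]
\end{defi}

By (\ref{eq:bellman}), $\sum_j\delta_{s,j}=0$. The item data determine $G_s$, but in general they do not determine the gain. The gain matters because of the performance difference identity \citep{kakade}.

\begin{prope}
\label{pr:pd}
We have $V_\pi(s)-V_{\pi'}(s)=B\,\E_{\pi'}\big[\sum_{t\ge0}\lambda^t\,\Gamma_{S_t}(\pi')\mid S_0=s\big]$. In particular, if the gain is nonnegative at all states, then $V_{\pi'}(s)\le V_\pi(s)-B\,\Gamma_s(\pi')$.
\end{prope}

\begin{defi}
\label{def:depth}
A \emph{$d$-tree} is a finite decision tree whose nodes ask ``is $j\in\omega$?'' and whose paths contain at most $d$ answers ``yes''. A user has \emph{depth at most $d$} if at each state they draw, independently of the slate, a random $d$-tree whose leaves are labelled by a cost in $[0,1]$ and a next state, and then follow it. Thus $c(s,\omega)$ is the mean cost, and $\Pp[\cdot|s,\omega]$ the law of the next state, at the leaf reached by $\omega$.
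\end{defi}

The number of answers ``no'' is unrestricted, so even a user of depth $1$ can have interactions of all orders among the items. Throughout, $1\le d\le N$.

We recall the test users of \citet{slatefree}. With probability $\alpha$, User-1 picks a uniform item of the slate, and otherwise a uniform item of the catalog. User-2 does the same while ignoring a fixed set $\mathcal X$. User-3 picks a uniform item of the slate provided that the slate meets a fixed set $\mathcal Y$. When nothing is acceptable, we let these users search the catalog independently of the slate. A \emph{random-utility user} draws a ranking of the items and an outside option from an arbitrary law, and takes the best available alternative. The cost and next state then depend on the slate only through that alternative.

\begin{prope}
\label{pr:depth}
Random-utility users, User-1 and User-2 have depth at most $1$. User-3 has depth at most $2$. Every user has depth at most $N$. A random $d$-tree can draw $d$ independent uniform items of the slate.
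\end{prope}

\begin{defi}
\label{def:stable}
A policy is \emph{stable}, or strongly Rayleigh, if for every $s$ the polynomial $g_s(w)=\sum_\omega\pi_s(\omega)\prod_{j\in\omega}w_j$ has no zero with all $\operatorname{Im}w_j>0$. The \emph{tilt} of $\pi_s$ by $u\in\mathbb R^K$ is
\[
\pi_s^u(\omega)\propto\pi_s(\omega)e^{u(\omega)},\qquad u(\omega)=\sum_{j\in\omega}u_j.
\]
\end{defi}

The uniform policy and the fixed-size determinantal policies are stable \citep{bbl,aor}. A tilt multiplies the variables of $g_s$ by positive numbers, so it preserves stability. In particular, every softmax policy with additive item scores is stable.

Since $g_s$ is homogeneous, stability means that $g_s(w)\ne0$ whenever all $w_j$ lie in one open half-plane. Here and below, the boundary of a half-plane passes through $0$.

\begin{prope}
\label{pr:count}
Let $\pi_s$ be stable and $J\subseteq\mathcal K$. Then $Z=|\omega\cap J|$ is distributed as a sum of at most $N$ independent Bernoulli variables. The function $M(\zeta)=\E\, e^{\zeta(Z-\E Z)}$ satisfies
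\[
M(\tau)\le e^{N\tau^2/8}\quad(\tau\in\mathbb R),\qquad |M(\mathrm iy)|\ge2^{-Ny^2}\quad(-1\le y\le1).
\]
\end{prope}

\subsection{Optimality equations without prior knowledge}

Suppose that each $\pi_s$ has full support. To \emph{pin} item $j$ at $s$ is to draw the slate from $\pi_s$ conditioned on $j\in\omega$. To \emph{ban} it is to condition on $j\notin\omega$. Pinning has cost $c^\pi(s,j)$, and banning has cost
\[
\frac{\frac1N\sum_i r_{s,i}c^\pi(s,i)-r_{s,j}c^\pi(s,j)}{1-r_{s,j}}.
\]
The same formulas hold for the transitions. The item data therefore determine an MDP with these $2K$ actions per state. Let $U$ be its optimal value function.

\begin{theo}
\label{th:pin}
\textbf{[Pin or ban]} Let $\pi$ have full support, and allow arbitrary real costs. An optimal pin-or-ban policy has value $U$ for every user with the given item data. For one of these users, $U$ is the optimal value among all slate policies.
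\end{theo}

\textit{Proof.} The first claim holds by construction. For the second, take any user with the given data, fix $s$, and put
\[
e(\omega)=c(s,\omega)+\lambda\sum_{s'}\Pp[s'|s,\omega]U(s')-U(s),\qquad
b=\E_{\pi_s}e,\qquad b_j=\E_{\pi_s}[e\,\mathbf 1(j\in\omega)].
\]
The optimality equation for $U$ gives $b_j\ge0$ from pinning and $b-b_j\ge0$ from banning. Also $\sum_jb_j=Nb$. The vertices of the polytope $\{x\in[0,1]^K:\sum_jx_j=N\}$ are the indicator vectors of slates. Hence there are weights $\nu(\omega)\ge0$ with $\sum_{\omega\ni j}\nu(\omega)=b_j$ for all $j$.

Keep the transitions, and at every state replace the cost by $c(s,\omega)-e(\omega)+\nu(\omega)/\pi_s(\omega)$. The item data are unchanged. The Bellman residual of $U$ at $(s,\omega)$ becomes $\nu(\omega)/\pi_s(\omega)\ge0$, so every policy has value at least $U$. \qed

If the marginals in the optimality equations of \citet[Theorem~2]{slatefree} are held fixed at $\pi$, those equations solve the MDP with the $K$ pinning actions. Adding the $K$ bans thus extracts everything that the item data guarantee on their own. From now on costs lie in $[0,1]$.

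\section{Safe policy improvement for slate actions}
\label{sec:improve}

The following lemma limits the cancellation that complex item weights can cause among the leaves of a tree. Answers ``no'' cost nothing in this bound.

\begin{lem}
\label{lem:sector}
Let $\pi_s$ be stable, and let the nonzero numbers $w_1,\dots,w_K$ lie in a closed sector $S\subset\mathbb C$ with apex $0$ and opening angle $\vartheta\le1$. For a node $v$ of a $d$-tree, let $g_v$ be the sum of the terms of $g_s$ whose slates reach $v$. Then
\[
\sum_{v\text{ a leaf}}|g_v(w)|\le(\cos\vartheta)^{-d}\,|g_s(w)|\le2^{d\vartheta^2}|g_s(w)|.
\]
\end{lem}

\textit{Proof.} Let the node $v$ ask about item $j$, and write $g_v=g_{\rm no}+g_{\rm yes}$ for its children. Replacing $w_j$ by $\rho w_j$ turns $g_v$ into $g_{\rm no}+\rho g_{\rm yes}$. For $\rho>0$ this preserves stability. Let $\rho\to0$, or divide by $\rho$ and let $\rho\to\infty$. Hurwitz's theorem and induction from the root show that every $g_v$ is stable or identically zero. All these polynomials are homogeneous. We claim that
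\begin{equation}
\label{eq:node}
|g_v(w)|\ge|g_{\rm no}(w)|+\cos\vartheta\,|g_{\rm yes}(w)|.
\end{equation}

This is clear if one child polynomial is identically zero. Otherwise both are nonzero at $w$, and we put $\eta=g_{\rm yes}(w)/g_{\rm no}(w)$. Replacing $w_j$ by $-w_j/\eta$ makes $g_v$ vanish. If $w_j/\eta$ were outside $S$, then $-w_j/\eta$ and $S\setminus\{0\}$ would lie in one open half-plane, contradicting stability. So both $w_j$ and $w_j/\eta$ lie in $S$, and $|\arg\eta|\le\vartheta$. Hence
\[
|1+\eta|\ge1+\operatorname{Re}\eta\ge1+|\eta|\cos\vartheta,
\]
which is (\ref{eq:node}).

Apply (\ref{eq:node}) from the root down. Each leaf receives one factor $\cos\vartheta$ per answer ``yes'', which proves the first inequality. The second follows from $\cos\vartheta\ge1-\vartheta^2/2\ge2^{-\vartheta^2}$. \qed

\begin{theo}
\label{th:trust}
\textbf{[Trust region]} Let $\pi$ be stable and let the user have depth at most $d$. For every state $s$ and every $u\in\mathbb R^K$,
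\[
\Big|\,\Gamma_s(\pi^u)-\sum_ju_j\delta_{s,j}\Big|\le d\,\osc(u)^2.
\]
\end{theo}

\textit{Proof.} Adding a constant to $u$ changes neither side. We may thus write $u=\tau\bar u$ with $\tau=\osc(u)$ and $\bar u\in[0,1]^K$.

The numbers $c+\lambda V_\pi(s')$, for $c\in[0,1]$ and $s'\in\mathcal S$, lie in an interval of length $B$. Let $m_0$ be its midpoint and $f(\omega)=(Q_\pi(s,\omega)-m_0)/B$. Then $f$ is an average of functions that are constant on the leaves of a $d$-tree and bounded by $1/2$ in absolute value. Define
\[
F(\zeta)=\frac{\E_{\pi_s}[f(\omega)e^{\zeta\bar u(\omega)}]}{\E_{\pi_s}[e^{\zeta\bar u(\omega)}]}.
\]
The weights $w_j=e^{\zeta\bar u_j}$ lie in a sector of opening $|\operatorname{Im}\zeta|$. So $F$ is holomorphic in a neighbourhood of the strip $|\operatorname{Im}\zeta|\le1$. Applying Lemma~\ref{lem:sector} to each tree and averaging, we get
\begin{equation}
\label{eq:strip}
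|F(\zeta)|\le\tfrac12\,2^{d(\operatorname{Im}\zeta)^2}\qquad\text{for }|\operatorname{Im}\zeta|\le1.
\end{equation}
Thus $|F|\le1$ on every disc of radius $d^{-1/2}$ with a real centre, and Cauchy's estimate gives $|F''|\le2d$ on $\mathbb R$. Finally,
\[
\Gamma_s(\pi^u)=F(0)-F(\tau),\qquad
F'(0)=\operatorname{Cov}\big(f(\omega),\bar u(\omega)\big)=-\sum_j\bar u_j\delta_{s,j}.
\]
Taylor's formula completes the proof. \qed

\textbf{SlateTilt updates.} Start from a stable policy $\pi^{(0)}$, for instance the uniform one. Keep $K$ scores $\theta(s,j)$ per state, initially zero, and play the tilt of $\pi^{(0)}_s$ by $\theta(s,\cdot)$. In each round, evaluate the current policy through (\ref{eq:bellman}) and set
\[
[\mathtt{SlateTilt}]\qquad\theta(s,j)\leftarrow\theta(s,j)+\frac{G_s}{2d}\qquad\text{for all }(s,j)\text{ with }Q_\pi(s,j)<V_\pi(s).
\]

\begin{coro}
\label{cor:pi}
For every user of depth at most $d$, each round has gain at least $G_s^2/(4d)$ at every state $s$. The values are nonincreasing. At each state, $G_s>\varepsilon$ holds in at most $4d/((1-\lambda)\varepsilon^2)$ rounds.
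\end{coro}

\textit{Proof.} All iterates are stable. Theorem~\ref{th:trust} with $u=\tau\mathbf 1_{J_s}$ gives gain at least $\tau G_s-d\tau^2$, which equals $G_s^2/(4d)$ at $\tau=G_s/(2d)$. By Property~\ref{pr:pd} and $B\ge1$, the value at $s$ drops by at least this amount. Its total drop is at most $1/(1-\lambda)$. \qed

The corollary gives a precise sense in which item-level policy iteration is insensitive to $N$, for all three test users and all random-utility users. It counts evaluation rounds rather than samples. It does not assert global optimality: at depth $1$, finding the best slate already contains the maximum coverage problem.

\textbf{Estimated values.} Suppose that we only have estimates with $\sum_j|\hat\delta_{s,j}-\delta_{s,j}|\le\varepsilon$. Define $\hat J_s$ and $\hat G_s$ from them. Then $\sum_{j\in\hat J_s}\delta_{s,j}\ge\hat G_s-\varepsilon\ge G_s-2\varepsilon$. By Theorem~\ref{th:trust}, tilting $\hat J_s$ by $(\hat G_s-\varepsilon)_+/(2d)$ has gain at least $(G_s-2\varepsilon)_+^2/(4d)$.

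\textbf{Deep users.} For large $d$, the curvature of $F$ forces short steps. A density that is linear in $|\omega\cap J_s|$ has no curvature error, but it soon becomes negative. We restore positivity by adding a function that is almost uncorrelated with every user of depth $d$.

\begin{theo}
\label{th:deep}
\textbf{[Corrected linear tilt]} Let $\pi$ be stable and $G_s\ge1/N$. There is an explicit distribution $\pi'_s$, depending only on $\pi_s$, $J_s$ and $d$, such that every user of depth at most $d$ with the given item data has
\[
\Gamma_s(\pi')\ge\frac{G_s}{215\sqrt{\kappa N}}.
\]
\end{theo}

\textit{Proof.} We drop the index $s$, and take expectations under $\pi_s$. Let $Z=|\omega\cap J|$ and $z=Z-\E Z$. Take $M$ from Property~\ref{pr:count}, and $f$ and $F$ from the previous proof with $\bar u=\mathbf 1_J$. Then $\E[fz]=-G$. If $\phi\ge0$ and $\E\phi=1$, the distribution $\phi\,\pi_s$ has gain $-\E[f(\phi-1)]$.

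Put $k=\lceil4\kappa\rceil$, so that $4\le k\le5\kappa$. If $k>N$, the density $\phi=1+z/N$ has gain $G/N\ge G/\sqrt{kN}$, which suffices. Assume now that $k\le N$.

\emph{1. The density.} Let $\tau=\frac18\sqrt{k/N}$ and $\zeta_m=\mathrm i\tau m/k$ for $m=0,\dots,k$. Let $\ell_m$ be the value at $-\tau$ of the $m$-th Lagrange basis polynomial for these nodes. Then $\sum_m\ell_m=1$ and
\[
\sum_m|\ell_m|\le\sum_{m=0}^k\frac{(\sqrt2\,\tau)^k}{(\tau/k)^k\,m!\,(k-m)!}=\frac{(2\sqrt2\,k)^k}{k!}\le(2\sqrt2\,e)^k.
\]
Write $e_\zeta=e^{\zeta z}/M(\zeta)$, so that $\E e_\zeta=1$ and $\E[fe_\zeta]=F(\zeta)$. Define
\[
H=e_{-\tau}-\operatorname{Re}\sum_{m=0}^k\ell_me_{\zeta_m},\qquad
\phi=1+\frac{\tau z}{6k}+\frac{H}{2\cdot8^k}.
\]
Since $\E H=0$, we have $\E\phi=1$.

\emph{2. Positivity.} Put $y=-\tau z$. Property~\ref{pr:count} gives $|e_{\zeta_m}|\le2^{k/64}$ and $e_{-\tau}\ge e^{y-k/512}$. As $2\sqrt2\,e\cdot2^{1/64}<8$, it follows that $H\ge e^{y-k/512}-8^k$. Therefore
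\[
2\phi\ge1-\frac{y}{3k}+e^{y-3k}.
\]
The right side is positive for $y\le3k$. It is also positive for $y>3k$, since then $e^{y-3k}>(y-3k)/(3k)$.

\emph{3. The correction is nearly invisible.} The number $\E[fH]$ is the real part of the error made at $-\tau$ by interpolating $F$ at the nodes $\zeta_m$. Let $D=\max(d,k)\le N$ and $\rho=\sqrt{k/D}\le1$. Then $\tau/\rho=\frac18\sqrt{D/N}\le\frac18$, and (\ref{eq:strip}) gives $|F|\le2^{k-1}$ on the circle $|\zeta|=\rho$. By Hermite's remainder formula, the error is the mean over this circle of
\[
\frac{\zeta F(\zeta)}{\zeta+\tau}\prod_{m=0}^k\frac{-\tau-\zeta_m}{\zeta-\zeta_m}.
\]
Hence
\[
|\E[fH]|\le\frac87\,2^{k-1}\Big(\frac{\sqrt2}{7}\sqrt{\frac DN}\Big)^{k+1}\le\Big(\frac{D}{4N}\Big)^{k/2},
\]
and so
\begin{equation}
\label{eq:deepgain}
\Gamma(\pi')\ge\frac{G}{48\sqrt{kN}}-\Big(\frac{D}{256N}\Big)^{k/2}.
\end{equation}

\emph{4. Conclusion.} The last term of (\ref{eq:deepgain}) is at most $(64N)^{-2}$. If $D=d$, this follows from $k\ge4\kappa$ and $(d/2N)^\kappa=1/(2N)$. If $D=k$, it holds because $(k/256N)^{k/2}$ decreases on $4\le k\le N$. Since $G\ge1/N$ and $k\le N$, we have $(64N)^{-2}\le G/(96\sqrt{kN})$. The gain is thus at least $G/(96\sqrt{5\kappa N})\ge G/(215\sqrt{\kappa N})$. \qed

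The two policies can be combined by choosing the better guarantee at each state. The corrected linear tilt need not be stable, so we claim only a single step for it.

\section{Worst-case evaluation}
\label{sec:worst}

We now show that both terms are of the right order. The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants.

\textit{A. The scenario.} Let $K\ge2N$ be even, $\lambda\in[1/2,1)$ and $0<\alpha\le1/4$. The states are the items, and every item may be recommended at every state. Half of the items are \emph{good}, with state cost $c(s)=0$, and half are \emph{bad}, with $c(s)=1$. The policy $\pi$ is uniform, and the item data are those of User-1 with retention $\alpha$.

Let $Z$ be the number of good items in the slate, and $X=2Z/N-1$. Under $\pi$, the variable $X$ is symmetric, and the hypergeometric variance formula gives
\[
\E X^2=\frac{K-N}{N(K-1)}\in\Big[\frac1{2N},\frac1N\Big].
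\]
We have $V_\pi(s)=c(s)+\lambda/(2-2\lambda)$ and $B=1+\lambda$. A slate that leads to a good state with probability $p$ has gain $\frac{\lambda}{1+\lambda}(p-\frac12)$. For User-1, $p=\frac12+\frac\alpha2X$. So $J_s$ is the set of good items, and at every state
\begin{equation}
\label{eq:G}
G_s=G=\frac{\lambda}{1+\lambda}\cdot\frac{\alpha N}{4}\,\E X^2\in\Big[\frac\alpha{24},\frac\alpha8\Big].
\end{equation}
For User-1 itself, a slate of good items has gain at least $2G$.

This scenario also shows that Section~\ref{sec:improve} needs a hypothesis on the policy. If $\pi$ is replaced by an equal mixture of one all-good and one all-bad slate, then $\E X^2=1$ and $G$ is of order $\alpha N$. For large $N$, a gain of $G^2/4$ is then impossible. Mixtures, including $\epsilon$-greedy policies, are in general not stable.

\textit{B. Users with the same item data.} Let $\sigma_1,\dots,\sigma_d\in\{-1,1\}$ be independent with mean $x\in[-1,1]$. Call a function $h$ \emph{estimable with bound $L$} if $h(x)=\E\,\hat h(\sigma_1,\dots,\sigma_d)$ for all $x$, for some statistic with $|\hat h|\le L$.

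\begin{lem}
\label{lem:twin}
Let $h$ be estimable with bound $1/2$, and suppose that $\E h(X)=\E[Xh(X)]=0$. Then some user of depth at most $d$ has the item data of User-1 and
\[
p=\tfrac12+\tfrac\alpha2X+(1-\alpha)h(X).
\]
\end{lem}

\textit{Proof.} With probability $\alpha$, the user picks a uniform item of the slate. Otherwise they draw $d$ independent uniform items of the slate, and record $+1$ for each good one and $-1$ for each bad one. These signs have mean $X$. The user then moves to a uniform good item with probability $\frac12+\hat h$, and to a uniform bad item otherwise.

The depth is at most $d$ by Property~\ref{pr:depth}. Each transition probability differs from that of User-1 by $\pm2(1-\alpha)h(X)/K$. Since $\Pp[j\in\omega\mid X]=N(1\pm X)/K$, we have $\E[h(X)\mathbf 1(j\in\omega)]=0$ for every $j$. So the item data agree. \qed

For example, $h(x)=(\E X^2-x^2)/4$ qualifies with $d=2$. For $N\ge4$ it gives $p<\frac12$ at $X=1$. For this user, the $N$ items with the best item values form a slate that is worse than a random one.

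\textit{C. The matching bound.} We use two elementary estimates.

\begin{prope}
\label{pr:tail}
There is an absolute $q\in(0,1)$ such that $\Pp\big[X\ge\frac1{44}\sqrt{k/N}\big]\ge q^{2k}$ for $1\le k\le N$.
\end{prope}

\begin{prope}
\label{pr:maj}
For odd $n$, let $m(x)$ be the mean of the majority of $n$ independent signs with mean $x$. Then $m$ is odd and increasing, $m(x)\le\sqrt n\,x$ on $[0,1]$, and $m(x)\ge\sqrt n\,x/3$ on $[0,n^{-1/2}]$.
\end{prope}

\begin{theo}
\label{th:lower}
\textbf{[Limit of safe improvement]} In the scenario above, let $2\le d\le N$. There is a user of depth at most $d$, with the item data of User-1, for whom every policy $\pi'$ and every state $s$ satisfy
\[
\Gamma_s(\pi')\lesssim\frac{G^2}{d}+\frac{G}{\sqrt{\kappa N}}.
\]
\end{theo}

\textit{Proof.} \emph{1. Reduction.} It suffices to find $\psi\ge0$ on $[-1,1]$, estimable with bound $1$, such that
\begin{equation}
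\label{eq:goal}
\E[X\psi(X)]\ge\frac{4\alpha}{N},\qquad
R:=\frac{\E\psi(X)}{\E[X\psi(X)]}\lesssim\frac{\alpha N}{d}+\sqrt{\frac N\kappa}.
\end{equation}
Indeed, put $b=\alpha\E X^2/(2\E[X\psi(X)])\le1/8$ and
\[
h(x)=\frac{b\,\E\psi(X)-b\,\psi(-x)-\alpha x/2}{1-\alpha}.
\]
This function is estimable with bound $(3/8)/(3/4)=1/2$. The symmetry of $X$ and the choice of $b$ give $\E h(X)=\E[Xh(X)]=0$. For the user of Lemma~\ref{lem:twin}, every slate has
\[
p-\tfrac12\le b\,\E\psi(X)\le\frac{\alpha R}{2N}\lesssim\frac{\alpha^2}{d}+\frac{\alpha}{\sqrt{\kappa N}}.
\]
The theorem then follows from (\ref{eq:G}).

\emph{2. A family of candidates.} For an integer $k$ with $2\le2k\le d$, let $n$ be the largest odd integer not exceeding $d/(2k)$. Then $d/6\le nk\le d/2$. For $0<\beta\le1$ set
\[
\psi(x)=\Big(\frac{\beta+m(x)}{2}\Big)^{2k}\ge0.
\]
This function is estimable with bound $1$: take $2k$ disjoint blocks of $n$ signs, and multiply the factors $(\beta+\text{majority})/2$. Let $x_0=\frac1{44}\sqrt{k/N}$ and $\mu=m(x_0)$. Since $x_0\le n^{-1/2}$, Property~\ref{pr:maj} gives
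\begin{equation}
\label{eq:mu}
\mu/\sqrt n\gtrsim\sqrt{k/N},\qquad\mu^2\gtrsim d/N.
\end{equation}

\emph{3. The choice $\beta=q\mu/2$.} Let $I=\E[\psi(X)\mathbf 1(m(X)\ge\beta)]$. Property~\ref{pr:tail} gives $I\ge q^{2k}(\mu/2)^{2k}=\beta^{2k}$. We have $\psi\le\beta^{2k}$ where $|m|<\beta$, and $\psi(-x)\le\psi(x)$ for $x\ge0$. By symmetry, $\E\psi(X)\le3I$.

If $m=m(x)\ge\beta$, then
\[
1-\frac{\psi(-x)}{\psi(x)}\ge1-\Big(\frac{m-\beta}{m+\beta}\Big)^2=\frac{4\beta m}{(m+\beta)^2}\ge\frac\beta m\ge\frac{\beta}{\sqrt n\,x}.
\]
It follows that
\[
\E[X\psi(X)]=\E\big[X(\psi(X)-\psi(-X))\mathbf 1(X>0)\big]\ge\frac{\beta I}{\sqrt n}.
\]
By (\ref{eq:mu}), there is an absolute $\gamma_1\in(0,1/2]$ such that, for every admissible $k$,
\begin{equation}
\label{eq:high}
R\lesssim\sqrt{N/k},\qquad\E[X\psi(X)]\ge4N^{-1/2}(\gamma_1d/N)^k.
\end{equation}

Put $\xi=\log N/(2\log(N/(\gamma_1d)))$. Since $N\ge2$, comparison with (\ref{eq:kappa}) gives $\xi\gtrsim\kappa$. Suppose that $\xi\ge1$. Then $d\ge2\sqrt N\ge\log_2N\ge2\xi$, so $k=\lfloor\xi\rfloor$ is admissible. This $k$ satisfies $k\gtrsim\kappa$ and $(\gamma_1d/N)^k\ge N^{-1/2}$. Hence (\ref{eq:high}) implies (\ref{eq:goal}).

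\emph{4. The case $\xi<1$.} Now $\kappa\lesssim1$. We take $k=1$ and choose $\beta$ anew. By symmetry, Properties~\ref{pr:tail} and~\ref{pr:maj}, and (\ref{eq:mu}), there is an absolute $\gamma_2>0$ with
\[
\E[X\psi(X)]=\frac\beta2\,\E[Xm(X)]\ge\frac\beta2\,q^2x_0\mu\ge\gamma_2\frac{\beta\sqrt d}{N},\qquad
\E\psi(X)\le\frac{\beta^2+d/N}{4}.
\]
Let $\beta=\max\{\sqrt{d/N},\,4\alpha/(\gamma_2\sqrt d)\}$. If $\beta\le1$, the first condition in (\ref{eq:goal}) holds, and
\[
R\lesssim\frac{\beta N}{\sqrt d}\lesssim\sqrt N+\frac{\alpha N}{d},
\]
which is the second. If $\beta>1$, then $\alpha^2/d>\gamma_2^2/16$. Since gains never exceed $1$, the theorem then holds for User-1 itself. \qed

As $\alpha$ varies, (\ref{eq:G}) covers every $G\in(0,1/96]$. Corollary~\ref{cor:pi} and Theorems~\ref{th:deep} and~\ref{th:lower} therefore match up to absolute constants for all $2\le d\le N$ and $1/N\le G\le1/96$. For $d=1$ we obtain a matching bound only for constant $G$, where it is immediate.

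The same conclusion holds for long-run values, because $G_s$ is constant over states in this scenario. By Property~\ref{pr:pd}, in the same range of parameters, the largest reduction of the discounted cost that one policy can guarantee for all users of depth at most $d$ with these item data is
\[
\Theta\left(\frac1{1-\lambda}\Big(\frac{G^2}{d}+\frac{G}{\sqrt{\kappa N}}\Big)\right).
\]

\appendix
\section{Appendix}

\textbf{[Proof Property \ref{pr:pd}.]} Let $c'$ and $P'$ be the mean cost vector and the transition matrix of $\pi'$. Then
\[
B\,\Gamma(\pi')=V_\pi-c'-\lambda P'V_\pi=(\mathrm{Id}-\lambda P')(V_\pi-V_{\pi'}).
\]
Multiply by $\sum_{t\ge0}(\lambda P')^t$. \qed

\medskip\noindent
\textbf{[Proof Property \ref{pr:depth}.]} A random-utility user asks about the items in order of preference, and stops at the first ``yes'' or on reaching the outside option.

Asking about the whole catalog in a uniformly random order, until the first ``yes'', draws a uniform item of the slate. Repeating this with $d$ independent orders gives $d$ independent draws. User-1 needs at most one draw. So does User-2, who omits $\mathcal X$ from the order. User-3 first asks about the items of $\mathcal Y$ until one is found, and then makes one draw. All remaining randomness can be drawn in advance and written on the leaves.

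An arbitrary user asks about the items in a fixed order until $N$ have been found. The leaf of $\omega$ is labelled by $c(s,\omega)$ and by a sample from $\Pp[\cdot|s,\omega]$. \qed

\medskip\noindent
\textbf{[Proof Property \ref{pr:count}.]} The polynomial $\E\,x^Z$ has degree at most $N$. It is the value of $g_s$ with $w_j=x$ on $J$ and $w_j=1$ elsewhere. If $x\notin(-\infty,0]$, then $x$ and $1$ lie in one open half-plane, so this value is nonzero. All roots are thus real and nonpositive, and the polynomial is a product of at most $N$ factors $1-p+px$ with $p\in(0,1]$.

The first bound is now Hoeffding's lemma. The second follows from $|1-p+pe^{\mathrm iy}|\ge\cos y\ge2^{-y^2}$. \qed

\medskip\noindent
\textbf{[Proof Property \ref{pr:tail}.]} By Property~\ref{pr:count}, $Z$ is a sum of independent Bernoulli variables. Its variance is $N^2\E X^2/4\ge N/8$. Tilting a Bernoulli variable by $\tau\in[0,1]$ multiplies its variance by $e^\tau/(1-p+pe^\tau)^2\ge1/e$. Hence $(\log M)''\ge N/(8e)$ on $[0,1]$, and $\log M(\tau)\ge N\tau^2/44$ there.

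Take $\tau=\sqrt{k/N}$ and $z=Z-N/2$. The Paley--Zygmund inequality and Property~\ref{pr:count} give
\[
\Pp\big[e^{\tau z}\ge e^{-1/88}M(\tau)\big]\ge(1-e^{-1/88})^2\,\frac{M(\tau)^2}{M(2\tau)}\ge(1-e^{-1/88})^2e^{-k/2}.
\]
On this event $\tau z\ge k/44-1/88\ge k/88$, so $X=2z/N\ge\frac1{44}\sqrt{k/N}$. We may take $q=(1-e^{-1/88})e^{-1/4}$. \qed

\medskip\noindent
\textbf{[Proof Property \ref{pr:maj}.]} Oddness follows by reversing all signs. Differentiating the binomial tail gives
\[
m'(x)=m'(0)\,(1-x^2)^{(n-1)/2},\qquad m'(0)=\E|T|,
\]
where $T$ is a sum of $n$ independent unbiased signs. Since $\E T^2=n$ and $\E T^4\le3n^2$, H\"older's inequality gives $\sqrt{n/3}\le\E|T|\le\sqrt n$. This proves monotonicity and the upper bound. For $0\le x\le n^{-1/2}$ we have $(1-x^2)^{(n-1)/2}\ge e^{-1/2}$, and the lower bound follows from $\sqrt{3e}<3$. \qed

\end{document}
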